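# Orthogonal NMF through Integer Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Nonnegative Matrix Factorization (ONMF) fits the rows of a nonnegative matrix with $k$ rays from the origin. Asteris, Papailiopoulos and Dimakis gave an additive approximation scheme (EPTAS) for constant $k$, which they derived from a guarantee for Nonnegative Principal Component Analysis (NNPCA).

We give a short proof of both guarantees, using the Pythagorean theorem and rounding to integers. It needs no low-rank surrogate problem, no perturbation bound and no net of the sphere. The algorithm is deterministic, and for ONMF it replaces the factor $(1/\epsilon)^{k^2/\epsilon}$ in the running time by $9^{k\lceil k/\epsilon\rceil}$. If randomness is allowed, the ONMF proof does not even need the singular value decomposition.

## 1 Introduction

**Orthogonal NMF** Let $M$ be an $m\times n$ matrix, let $1\le k\le m$, and write
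$$\mathcal W_k=\{W\in\mathbb R^{m\times k}: W\ge 0,\ W^\top W=I_k\}.$$
A matrix in $\mathcal W_k$ has at most one nonzero entry in each row. For $M\ge0$, the ONMF problem is
$$\text{(ONMF)}\qquad \mathcal E_\star=\min_{W\in\mathcal W_k,\ H\ge0}\|M-WH^\top\|^2 .$$
Throughout, $\|\cdot\|$ is the Frobenius norm of a matrix or the Euclidean norm of a vector.

**Nonnegative PCA** For a real matrix $M$ with entries of either sign, the NNPCA problem is
$$\text{(NNPCA)}\qquad \mathcal V_\star=\max_{W\in\mathcal W_k}\|M^\top W\|^2 .$$
The two problems are linked by the Pythagorean identity
$$\|M-WH^\top\|^2=\|M\|^2-\|M^\top W\|^2+\|M^\top W-H\|^2 . \tag{1}$$
It holds whenever $W^\top W=I_k$, since both sides equal $\|M\|^2-2\langle M^\top W,H\rangle+\|H\|^2$. The best $H$ for a given $W$ is thus $M^\top W$. For $M\ge0$ this matrix is nonnegative, so $\mathcal E_\star=\|M\|^2-\mathcal V_\star$.

**Our Contributions** We reprove the two main theorems of Asteris, Papailiopoulos and Dimakis [1]. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M$, continued by zeros. We count arithmetic operations, and $T_{\mathsf{SVD}}(r)$ is the time to read $M$ and compute its rank-$r$ truncated singular value decomposition (SVD).

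**Theorem 1.** (NNPCA) *Given a real matrix $M$, integers $k$ and $r\ge1$, and $\epsilon\in(0,1)$, a deterministic algorithm finds $\overline W\in\mathcal W_k$ with*
$$\|M^\top\overline W\|^2\ge(1-\epsilon)\,\mathcal V_\star-k\,\sigma_{r+1}^2$$
*in time $T_{\mathsf{SVD}}(r)+O\big((9/\sqrt\epsilon)^{rk}\,km\big)$.*

**Theorem 2.** (ONMF) *Given $M\ge0$, $k$ and $\epsilon\in(0,1)$, a deterministic algorithm finds $\overline W\in\mathcal W_k$ and $\overline H\ge0$ with*
$$\|M-\overline W\,\overline H^\top\|^2\le\mathcal E_\star+\epsilon\,\|M\|^2$$
*in time $T_{\mathsf{SVD}}(\lceil k/\epsilon\rceil)+O\big(9^{k\lceil k/\epsilon\rceil}\,km\big)$.*

The hypotheses and error bounds are exactly those of [1]. The exponential factors stated there are $(1/\epsilon)^{rk}$ and $(1/\epsilon)^{k^2/\epsilon}$. Ours are no larger once $\epsilon\le1/81$, and much smaller as $\epsilon\to0$. For larger $\epsilon$ the difference is a constant in the base. Such a constant is suppressed in [1], whose net bound gives $(1+4/\epsilon)^{rk}$ candidates. For completeness, Appendix C obtains the stated factors literally, for every $\epsilon\in(0,1)$, when a net independent of $M$ is supplied as in [1]. Nothing else depends on that appendix.

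**Related Work** Pompili et al. [2] treat ONMF as a clustering problem and assign each data point to its nearest ray. We use the same step, as does [1] in different notation. The idea of searching the leading singular subspace also comes from [1]. The analysis there has four stages: a variational formula discretized on $k$ spheres, a choice of supports justified by sign patterns and an exchange argument, a trace perturbation bound that carries the solution from a low-rank matrix back to $M$, and singular value estimates that turn the NNPCA bound into the ONMF bound.

The closest later argument is the coreset-guess-solve framework of Bhaskara et al. [3]. Their Theorem 4.15 gives error $(1+\epsilon)\mathcal E_\star+O(\delta\|M\|^2)$ with $(1/\delta)^{O(k^2/\epsilon)}$ guesses. They replace $M$ by a sketch that provably preserves projection costs [4], guess the second factor from a product of nets, solve a regression, bound the effect of the guess by the triangle inequality, and transfer the result back to $M$. Our Lemma 1 uses the comparison in their Lemma 3.1, between the regression solution and the optimal first factor paired with the guess. We make that comparison on $M$ itself and evaluate it exactly by (1). The sketch, its guarantee and the transfer then become unnecessary, and one rounding step accounts for both truncation and discretization. The same lemma gives Theorem 1. In another direction, Charikar and Hu [5] obtain constant-factor approximations for unrestricted $k$.

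Our remaining tools are familiar. Lattice rounding is a standard way to discretize a ball; see, e.g., [6]. The rounding behind Theorem 2 is an explicit covering of an ellipsoid, of the size that Sudakov's inequality predicts [7]. The randomized variant combines the idea of guessing a sketch [8] with a Gaussian identity used in one-bit compressed sensing [9].

## 2 Algorithms and Guarantees

### 2.1 Overview

Fix an optimal $W_\star$ for NNPCA and put $H_\star=M^\top W_\star$, so that $\|H_\star\|^2=\mathcal V_\star$. We guess $H_\star$ and send each row of $M$ to the nearest of the rays spanned by the columns of the guess. This loses at most the squared error of the guess. Rays are unchanged by positive scaling, so the guess has to be right only up to a scalar, and it is enough to try integer coordinates.

### 2.2 Main Results

**Searching over Guesses** Section 3 associates with each $G\in\mathbb R^{n\times k}$ a score $s(G)$ and a matrix $W_G\in\mathcal W_k$.

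**Lemma 1.** *For every real $M$, every $G\in\mathbb R^{n\times k}$ and every $t\ge0$,*
$$\|M^\top W_G\|^2\ \ge\ s(G)\ \ge\ \mathcal V_\star-\|H_\star-tG\|^2 .$$

The proof is in Appendix A.1. All of our results use the following search.

---
**Algorithm 1** `Search`

**input** $M$, a matrix $B\in\mathbb R^{n\times r}$, a finite list $\mathcal Z\subset\mathbb R^{r\times k}$

1. Among the matrices $BZ$ with $Z\in\mathcal Z$, let $G$ have the highest score.
2. Return $\overline W=W_G$ and $\overline H=M^\top\overline W$.

---

By Lemma 1, the *loss* of Algorithm 1 satisfies
$$\mathcal V_\star-\|M^\top\overline W\|^2\ \le\ \|H_\star-tBZ\|^2\qquad\text{for all } Z\in\mathcal Z,\ t\ge0 . \tag{2}$$
For $M\ge0$ we have $\overline H\ge0$, and by (1) the loss equals $\|M-\overline W\,\overline H^\top\|^2-\mathcal E_\star$. For either problem it therefore suffices to exhibit one good pair $Z,t$. The lists we use are
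$$\mathcal Z_\rho=\Big\{Z\in\mathbb Z^{r\times k}:\ \sum_{i,j}|Z_{ij}|\le\rho\, rk\Big\}.$$

**Lemma 2.** *For $\rho\ge1$, the list $\mathcal Z_\rho$ contains every integer $r\times k$ matrix with $\|Z\|^2\le\rho^2rk$, and it has at most $(3e\rho)^{rk}$ elements.*

The proof is in Appendix A.2. Let $U_r\Sigma_rV_r^\top$ be the rank-$r$ truncated SVD of $M$.

**Nonnegative PCA** For Theorem 1, run Algorithm 1 with $B=V_r$ and $\mathcal Z=\mathcal Z_{1/\sqrt\epsilon}$. A good $Z$ comes from rounding the coordinates of $H_\star$ in the right singular basis (Appendix A.3).

**Orthogonal NMF** For Theorem 2, take $r=\lceil k/\epsilon\rceil$, $B=V_r\Sigma_r$ and $\mathcal Z=\mathcal Z_1$. This time we round the coordinates of $W_\star$ in the left singular basis (Appendix A.4). Precision $1/\sqrt r$ suffices. A unit vector rounded this coarsely takes only $O(r)$ bits to describe, which is why the base of the running time does not depend on $\epsilon$.

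**Without the SVD** Random vectors can replace the singular basis, and signs can then replace the integers. The proof of this variant, in Appendix B, uses only Lemma 1.

**Proposition 1.** *Let $M\ge0$ and $r=\lceil\pi k/\epsilon\rceil$. Let $B=M^\top[\xi_1,\dots,\xi_r]$, where the $\xi_i$ are independent standard Gaussian vectors in $\mathbb R^m$. With probability at least $1/2$, Algorithm 1 with $\mathcal Z=\{\pm1\}^{r\times k}$ meets the error bound of Theorem 2.*

## 3 The Nearest Ray Algorithm

Let $a_1,\dots,a_m\in\mathbb R^n$ be the rows of $M$. Let $g_1,\dots,g_k$ be the columns of $G$ scaled to unit length, with zero columns left as zero. For $x\in\mathbb R^m$, let $x_I$ be $x$ with the entries outside $I$ set to zero.

---
**Algorithm 2** `NearestRay`

**input** $M$, $G$

1. For each row $i$, choose $j(i)$ to maximize $\langle a_i,g_j\rangle$, and put $x_i=\max\{0,\langle a_i,g_{j(i)}\rangle\}$. The score is $s(G)=\|x\|^2$.
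2. Group the rows by the value of $j(i)$. Split groups arbitrarily until there are exactly $k$ nonempty groups.
3. Give $W_G$ one column for each group $I$: this is $x_I/\|x_I\|$ if $x_I\ne0$, and otherwise a standard basis vector $e_i$ with $i\in I$.

---

Step 2 is possible because $k\le m$. The columns of $W_G$ are nonnegative unit vectors with disjoint supports, so $W_G\in\mathcal W_k$ even when some ray attracts no row.

For $B=V_r$ or $B=V_r\Sigma_r$, the columns of $B$ are orthogonal, and $MB$ equals $U_r\Sigma_r$ or $U_r\Sigma_r^2$. The column norms of $G=BZ$ and the product $MG$ are then computed in time $O(rkm)$, which bounds the cost of Algorithm 2. Forming $\overline H$ takes one pass over $M$, since $\overline W$ has at most one nonzero entry per row. We charge that pass to $T_{\mathsf{SVD}}$.

## 4 Conclusions

The guarantees of [1] follow from one fact: assigning rows to guessed rays costs no more than the squared error of the guess. Rounding $H_\star$ gives the NNPCA bound, and rounding $W_\star$ gives the ONMF bound. Neither step uses nonnegativity, which enters the analysis only through Lemma 1 and the feasibility of $\overline H$.

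## A Proofs

### A.1 Proof of Lemma 1

The point $x_ig_{j(i)}$ is nearest to $a_i$ on the union of the rays $\mathbb R_{\ge0}\,g_j$, and its squared distance from $a_i$ is $\|a_i\|^2-x_i^2$. Let $P$ have these points as its rows. Every row of $W_\star(tG)^\top$ also lies on one of the rays. Comparing row by row and then using (1),
$$\|M\|^2-s(G)=\|M-P\|^2\le\|M-W_\star(tG)^\top\|^2=\|M\|^2-\mathcal V_\star+\|H_\star-tG\|^2 .$$
This is the second inequality. Since $j(i)$ is constant on each group, every column of $P$ is a combination of the vectors $x_I$. Hence $P=W_GK^\top$ for some $K$, and (1) gives $\|M-P\|^2\ge\|M\|^2-\|M^\top W_G\|^2$. This is the first inequality. ∎

### A.2 Proof of Lemma 2

The first claim is the Cauchy–Schwarz inequality. For the second, put $\theta=\rho/(1+\rho)$. Then
$$|\mathcal Z_\rho|\,\theta^{\rho rk}\le\sum_{Z\in\mathbb Z^{r\times k}}\theta^{\sum_{i,j}|Z_{ij}|}=\Big(\frac{1+\theta}{1-\theta}\Big)^{rk}=(1+2\rho)^{rk}\le(3\rho)^{rk},$$
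and $\theta^{-\rho}=(1+1/\rho)^\rho\le e$. ∎

The list can be generated entry by entry in time $O(rk)$ per matrix. Since $3e<9$, scoring all of it takes time $O((3e\rho)^{rk}\,rkm)=O((9\rho)^{rk}\,km)$. This gives the running times in both theorems.

### A.3 Proof of Theorem 1

Here and in A.4, write $M=U\Sigma V^\top$ for the thin SVD and put $C=U^\top W_\star$. The columns of $C$ have norm at most $1$, and $H_\star=V\Sigma C$. (If $r>\min\{m,n\}$, pad $U,\Sigma,V$ with zeros; the added rows of $C$ and $Z$ vanish.) Let $[y]$ denote $y$ rounded toward zero, entrywise for matrices. For a real number $y$,
$$|[y]|\le|y|,\qquad |y-[y]|\le\min\{1,|y|\}.$$

Let $Y$ consist of the first $r$ rows of $\Sigma C$, so that $\|Y\|^2\le\mathcal V_\star$. Put $t=\|Y\|\sqrt{\epsilon/(rk)}$ and $Z=[Y/t]$, with $Z=0$ if $Y=0$. Then $\|Z\|^2\le rk/\epsilon$, so $Z\in\mathcal Z_{1/\sqrt\epsilon}$. Each entry of $Y-tZ$ is at most $t$ in absolute value, and therefore
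$$\|H_\star-tV_rZ\|^2=\|Y-tZ\|^2+\sum_{j=1}^k\sum_{i>r}\sigma_i^2C_{ij}^2\le\epsilon\,\mathcal V_\star+k\,\sigma_{r+1}^2 .$$
Now apply (2). ∎

### A.4 Proof of Theorem 2

Let $Z$ consist of the first $r$ rows of $[\sqrt r\,C]$. Then $\|Z\|^2\le rk$, so $Z\in\mathcal Z_1$. Let $D$ be $C$ with $Z/\sqrt r$ subtracted from its first $r$ rows. Each column $d$ of $D$ has $\|d\|\le1$, and $d_i^2\le1/r$ for $i\le r$. Hence
$$\sum_i\sigma_i^2d_i^2\ \le\ \sigma_r^2+\sum_{i\le r}(\sigma_i^2-\sigma_r^2)\,d_i^2\ \le\ \frac1r\sum_{i\le r}\sigma_i^2\ \le\ \frac{\|M\|^2}{r}.$$
Summing over the $k$ columns,
$$\|H_\star-r^{-1/2}\,V_r\Sigma_rZ\|^2=\|\Sigma D\|^2\le\frac kr\,\|M\|^2\le\epsilon\,\|M\|^2 .$$
Now apply (2). ∎

## B The Randomized Variant

*Proof of Proposition 1.* Let $w_j$ be the $j$th column of $W_\star$. Put $Z_{ij}=\operatorname{sign}\langle\xi_i,w_j\rangle$ and $t=\sqrt{\pi/2}\,/r$. The $j$th column of $tBZ$ is the average of $r$ independent copies of
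$$X=\sqrt{\pi/2}\ \operatorname{sign}\langle\xi,w_j\rangle\ M^\top\xi .$$
The part of $\xi$ orthogonal to $w_j$ has mean zero and is independent of $\langle\xi,w_j\rangle$, and $\mathbb E|\langle\xi,w_j\rangle|=\sqrt{2/\pi}$. So $\mathbb EX=M^\top w_j$. Also $\mathbb E\|X\|^2=\frac\pi2\|M\|^2$. Adding the variances of the $k$ columns,
$$\mathbb E\|H_\star-tBZ\|^2\le\frac{\pi k}{2r}\|M\|^2\le\frac\epsilon2\|M\|^2 .$$
Markov's inequality and (2) finish the proof. ∎

After computing $MB$ and $B^\top B$ once, each of the $2^{rk}$ scores costs $O(rk(m+r))$ operations.

## C The Constant in the Base

We show that Algorithm 1 also attains the factors $\epsilon^{-rk}$ and $\epsilon^{-k^2/\epsilon}$ stated in [1], up to absolute multiplicative constants, for every $\epsilon\in(0,1)$. This adds to Theorems 1 and 2 only when $\epsilon>1/81$.

We use Rogers' covering bound [10, 11]: *there is an absolute constant $c$ such that, for all $d\ge1$ and $\eta\in(0,1)$, the unit ball of $\mathbb R^d$ is covered by at most $c\,d^3\eta^{-d/2}$ balls of radius $\sqrt\eta$.* Let $\mathcal N(d,\eta)$ be the set of centers. Like the net in [1], it does not depend on $M$ and is taken as given.

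Take $B=V_r$, put $\delta=1-\epsilon$, and let $Y$ be as in A.3. Lemma 1 gives
$$s(V_rZ)\ge\|Y\|^2-\|Y-tZ\|^2\qquad(t\ge0).$$
In each of three cases we give a list with $r|\mathcal Z|=O(\epsilon^{-rk})$ whose best score is at least $\delta\|Y\|^2$.

1. **$\delta\ge1/2$.** Use $\mathcal Z=\mathcal N(rk,\epsilon)$ and $t=\|Y\|$. Since $\epsilon\le1/2$, we have $r|\mathcal Z|\le c(rk)^4\epsilon^{-rk/2}=O(\epsilon^{-rk})$.

2. **$1/(2k)\le\delta<1/2$.** Put $\ell=\lceil2\delta k\rceil\le\min\{k,4\delta k\}$ and $\gamma=\delta k/\ell\le1/2$. Order the columns of $W_\star$ so that the first $\ell$ columns $Y'$ of $Y$ satisfy $\|Y'\|^2\ge(\ell/k)\|Y\|^2$. Use $\mathcal N(r\ell,1-\gamma)$, padded with zero columns, and $t=\|Y'\|$. Some score is at least $\gamma\|Y'\|^2\ge\delta\|Y\|^2$. With $u=\delta rk$, the inequality $1-\gamma\ge4^{-\gamma}$ gives $r|\mathcal Z|\le c(4u)^42^u=O(e^u)$, and $e^u\le\epsilon^{-rk}$.

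3. **$\delta<1/(2k)$.** Use the two matrices whose only nonzero entry is $Z_{11}=\pm1$. Their scores sum to $\sigma_1^2\ge\|Y\|^2/k\ge2\delta\|Y\|^2$.

Thus in time $T_{\mathsf{SVD}}(r)+O(\epsilon^{-rk}km)$ we obtain
$$\|M^\top\overline W\|^2\ge\delta\|Y\|^2\ge(1-\epsilon)\big(\mathcal V_\star-k\sigma_{r+1}^2\big),$$
which implies the NNPCA bound.

For ONMF take $r=\lfloor k/\epsilon\rfloor$, so that $rk\le k^2/\epsilon$ and $(1-\epsilon)k\le\epsilon(r+1-k)$. By the Eckart–Young theorem, $\mathcal E_\star\ge\sum_{i>k}\sigma_i^2\ge(r+1-k)\sigma_{r+1}^2$. The loss is therefore at most $\epsilon\mathcal V_\star+\epsilon\mathcal E_\star=\epsilon\|M\|^2$. ∎
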